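# A sharp exponent for convex combinations and convex minimisation under positive curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<r<\pi/2$ and $p_*(r)=\pi^2/(\pi^2-4r^2)$. We prove that, for $p>1$, all CAT(1) balls of radius $r$ carry a jointly convex function comparable to the $p$-th power of the distance if and only if $p>p_*(r)$. For the 1-convex combination, the condition becomes $p>1/\cos r$. We find the best constants in both cases. Conversely, on a Riemannian manifold with sectional curvature at least 1, a real valued convex function which is minimal on a compact convex set of radius $r$ is flat to order $p_*(r)$ at each relative interior point of that set. On finite dimensional spheres, this limits the speed at which the proximal point algorithm and its Halpern type variant can converge to such a point. We also obtain a sharp $L^p$ maximum principle for harmonic maps from Euclidean domains into CAT(1) balls.

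2020 *Mathematics subject classification.* 52A41, 53C23, 58E20, 90C25

*Key words and phrases.* CAT(1) space, convex combination, error bound, proximal point algorithm, harmonic map.

## 1 Introduction

Convex minimisation on a CAT(0) space rests on the joint convexity of the distance. It implies that repeated convex combinations never amplify errors. It also implies that every nonempty closed convex set $C$ is the minimiser set of a convex function with linear growth, namely $d(\cdot,C)$. On a CAT(1) space, the distance need not be jointly convex. Nevertheless, Kimura and Kohsaka [5, 6, 7] established convergence theorems for proximal point algorithms on such spaces. Sudo [14] changed the coefficient condition of their Halpern type algorithm by using the 1-convex combination of Kimura and Sasaki [8] in place of the canonical one.

These results lead to two questions. What does positive curvature cost in convex minimisation, and does the cost depend on the convex combination? The following substitute for joint convexity is due to Kendall on spheres and to Yokota in general:

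**Theorem 1.1** (Kendall [4], Yokota [15]). *For each $r\in\,]0,\pi/2[$, there are $p>1$ and $\kappa\ge1$ such that every closed ball of radius $r$ in a* CAT(1) *space carries a jointly convex function $\Phi$ with $d^p\le\Phi\le\kappa^pd^p$.*

This theorem does not say which exponents are possible. In this paper, we show that the critical one is
$$p_*(r)=\frac{\pi^2}{\pi^2-4r^2},$$
and that the same number restricts all real valued convex functions when the curvature is bounded below. The results are as follows.

- The conclusion of Theorem 1.1 holds exactly for $p>p_*(r)$. Its analogue for the 1-convex combination holds exactly for $p>1/\cos r$, which is a strictly smaller range. We compute both optimal constants (Theorem 3.2).
- Let $f$ be a real valued convex function on a Riemannian manifold with sectional curvature at least 1. If $f$ is minimal on a compact convex set of radius at least $r$, then $f(x)-\min f=O(d(x,z)^{p_*(r)})$ at each relative interior point $z$ of that set (Theorem 4.1). No smoothness of $f$ is assumed.
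- For a compact convex subset $C$ of a finite dimensional open hemisphere, we determine the exponents $p$, apart from one endpoint, for which some real valued convex function near $C$ vanishes on $C$ and dominates $d(\cdot,C)^p$ (Theorem 4.2).
- On finite dimensional spheres, we obtain lower bounds for proximal point algorithms converging to a point $z$ as above (Theorem 5.1). They hold for every convex objective which is finite near the given set of minimisers, not only for a worst case. If $r>\pi/(2\sqrt2)$, the algorithm with bounded step sizes cannot converge linearly to $z$ from another point.
- We find the optimal range and constant in the $L^p$ form of the Jäger–Kaul maximum principle [3], for harmonic maps from Euclidean domains into CAT(1) balls (Theorem 6.1).

The construction behind the upper estimates has a smooth precedent. Strongly concave weights, and metrics with a convex power, occur in Picard's work on martingales in manifolds [11, 12]. Conformal changes of CAT($\kappa$) spaces were studied by Lytchak and Stadler [10]. To our knowledge, the sharp results for CAT(1) spaces and for the 1-convex combination, the optimality statements, and the flatness theorem with its consequences are new.

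## 2 Preliminaries

Throughout, $r\in\,]0,\pi/2[$, $p\in\,]1,\infty[$ and $q=p/(p-1)$. Note that
$$p>p_*(r)\iff\sqrt q\,r<\frac\pi2,\qquad p>\frac1{\cos r}\iff q(1-\cos r)<1.$$
The product formula for the cosine shows that $p_*(r)<1/\cos r$. We put $p_*(0)=1$.

We refer to [1] for CAT($\kappa$) spaces. A *CAT(1) ball of radius $r$* is a complete CAT(1) space $X$ with a point $o$ such that $d(o,x)\le r$ for all $x\in X$. Closed balls of radius $r$ in complete CAT(1) spaces are examples. The canonical convex combination $tx\oplus(1-t)y$ is the point of the geodesic $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. A function $\Phi$ on $X\times X$ is *jointly convex* if
$$\Phi(tx\oplus(1-t)y,\ tx'\oplus(1-t)y')\le t\Phi(x,x')+(1-t)\Phi(y,y')$$
for all $x,x',y,y'\in X$ and $t\in[0,1]$.

For two points in an admissible space, the first inequality of the next lemma is due to Kimura and Sasaki [8].

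**Lemma 2.1.** *Let $X$ be a* CAT(1) *ball of radius $r$, and let $t_1,\dots,t_n\ge0$ have sum 1. For $x_1,\dots,x_n\in X$, the function $z\mapsto\sum_it_i\cos d(x_i,z)$ has a unique maximiser $\bar x$. Its maximum $M$ belongs to $[\cos r,1]$, and*
$$\sum_it_i\cos d(x_i,z)\le M\cos d(\bar x,z)\tag{2.1}$$
*for all $z\in X$. If $\bar y$ and $M'$ correspond to $y_1,\dots,y_n$, then*
$$(M-M')^2+4MM'\sin^2\frac{d(\bar x,\bar y)}2\le\Big(\sum_it_id(x_i,y_i)\Big)^2.\tag{2.2}$$

*Proof.* Let $Y$ be the Euclidean cone over $X$, with
$$d_Y(sx,s'y)^2=s^2+s'^2-2ss'\cos d(x,y).$$
It is a complete CAT(0) space [1, Theorem II.3.14]. Write $b=M\bar x$ for the barycentre of $\sum_it_i\delta_{x_i}$ in $Y$. The variance inequality [13, Proposition 4.4] gives
$$\sum_it_id_Y(x_i,sz)^2\ge\sum_it_id_Y(x_i,b)^2+d_Y(b,sz)^2.$$
Letting $s\to\infty$, we get (2.1). The choice $z=o$ gives $M\ge\cos r$. Minimality of $b$ on its own ray gives $M=\sum_it_i\cos d(x_i,\bar x)\le1$. Hence $\bar x$ is the unique maximiser. Finally, $d_Y(M\bar x,M'\bar y)\le\sum_it_id_Y(x_i,y_i)$ by [13, Theorem 6.3], and this implies (2.2). □

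For two points $x,y$ with weights $t,1-t$, the maximiser is the *1-convex combination* $tx\overset1\oplus(1-t)y$. It lies on $[x,y]$, since the cone over $[x,y]$ is a flat convex sector. For $t=1/2$, it is the midpoint and $M=\cos(d(x,y)/2)$. On the unit sphere $\mathbb S^m$, we have $M\bar x=\sum_it_ix_i$.

We define *schemes* and their weights recursively. A single variable is a scheme with weight 1. Suppose that $T'$ and $T''$ are schemes in disjoint sets of variables and $t\in\,]0,1[$. Then $tT'\oplus(1-t)T''$ is a scheme, whose weights are those of $T'$ multiplied by $t$ and those of $T''$ multiplied by $1-t$. Schemes for $\overset1\oplus$ are defined in the same way.

A CAT(1) space is *admissible* if all distances are less than $\pi/2$. Let $f$ be a proper lower semicontinuous convex function on an admissible complete CAT(1) space. Its resolvent $R_fx$ is the unique minimiser of $f+\tan d(\cdot,x)\sin d(\cdot,x)$, and $d(R_fx,z)\le d(x,z)$ for every $z$ in the minimiser set $\operatorname{Min}f$; see [5].

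Riemannian manifolds are smooth, connected, without boundary and of finite dimension at least two. They need not be complete. A real valued convex function on such a manifold is locally Lipschitz. We call a compact subset $F$ *convex* if any two of its points are joined by a minimising geodesic in $F$. Its *radius* is
$$\operatorname{rad}F=\min_{x\in F}\max_{y\in F}d(x,y).$$
Its *relative interior* $\operatorname{ri}F$ consists of the points $z\in F$ such that every geodesic in $F$ ending at $z$ can be prolonged in $F$. In an open hemisphere, these are the usual circumradius and relative interior.

## 3 Jointly convex functions on a CAT(1) ball

Let $X$ be a CAT(1) ball of radius $r$, and let $G\colon X\to[c,1]$ be continuous, where $c>0$. Put
$$\rho_G(x,y)=\inf_\gamma\int_0^1G(\gamma)^{-1/q}|\dot\gamma|\,ds,$$
where $\gamma$ runs over the Lipschitz curves from $x$ to $y$ and $|\dot\gamma|$ is the metric speed. Then $\rho_G$ is a metric with $d\le\rho_G\le c^{-1/q}d$. By Hölder's inequality and reparametrisation,
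$$\rho_G(x,y)^p=\inf_\gamma\int_0^1\frac{|\dot\gamma|^p}{G(\gamma)^{p-1}}\,ds.$$
The next lemma reduces joint convexity to an inequality for the function $G$.

**Lemma 3.1.** *Fix $t_1,\dots,t_n$ as in Lemma 2.1. Suppose that*
$$\sum_it_iG(x_i)\le M^qG(\bar x)\tag{3.1}$$
*for all $x_1,\dots,x_n\in X$. Then $\rho_G(\bar x,\bar y)^p\le\sum_it_i\rho_G(x_i,y_i)^p$ for all $x_i,y_i\in X$.*

*Proof.* Let $\gamma_i$ be a Lipschitz curve from $x_i$ to $y_i$. Let $\gamma(s)$ and $M(s)$ be the maximiser and the maximum associated with the points $\gamma_i(s)$. By (2.2), both are Lipschitz, and $M|\dot\gamma|\le\sum_it_i|\dot\gamma_i|$ almost everywhere. Since $q(p-1)=p$, (3.1) and Hölder's inequality give
$$\frac{|\dot\gamma|^p}{G(\gamma)^{p-1}}\le\frac{\big(\sum_it_i|\dot\gamma_i|\big)^p}{\big(\sum_it_iG(\gamma_i)\big)^{p-1}}\le\sum_it_i\frac{|\dot\gamma_i|^p}{G(\gamma_i)^{p-1}}.$$
We integrate and take the infimum over the curves $\gamma_i$. □

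Define
$$K=\big(\cos(\sqrt q\,r)\big)^{-1/q}\ \text{ if }p>p_*(r),\qquad K_1=\big(1-q(1-\cos r)\big)^{-1/q}\ \text{ if }p>\frac1{\cos r}.$$
Outside these ranges, put $K=\infty$ and $K_1=\infty$, respectively.

**Theorem 3.2.**

(i) *If $p>p_*(r)$, every* CAT(1) *ball of radius $r$ has a metric $\rho$ such that $d\le\rho\le Kd$ and $\rho^p$ is jointly convex. Every scheme $T$ with weights $a_1,\dots,a_n$ satisfies*
$$d\big(T(x_1,\dots,x_n),T(y_1,\dots,y_n)\big)\le K\Big(\sum_ia_id(x_i,y_i)^p\Big)^{1/p}.\tag{3.2}$$

(ii) *If $p>1/\cos r$, the same holds with $\overset1\oplus$ and $K_1$ in place of $\oplus$ and $K$.*

(iii) *Let $p>1$ be arbitrary, and let $X$ be a closed ball of radius $r$ in $\mathbb S^2$. No constant $\kappa<K$ can replace $K$ in* (3.2) *for all schemes. In particular, there is no jointly convex $\Phi$ with $d^p\le\Phi\le\kappa^pd^p$ and $0<\kappa<K$. The same holds for $\overset1\oplus$ and $K_1$.*

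*Proof.* By induction on the scheme, a jointly convex $\Phi$ with $d^p\le\Phi\le\kappa^pd^p$ gives (3.2) with constant $\kappa$. It therefore suffices to construct the metrics and to bound the constant in (3.2) from below.

(i) Put $k=\sqrt q$ and $G=\cos(k\,d(o,\cdot))$. We use the inequality $\tan ks\ge k\tan s$ for $0\le ks<\pi/2$.

On $\mathbb S^2$, at distance $s\le r$ from the centre, the Hessian of $G$ has eigenvalues $-k^2\cos ks$ and $-k\sin ks\cot s$. Both are at most $-k^2G$. Hence, for a geodesic $[x,y]$ of length $2h$ with midpoint $\bar x$, Sturm comparison gives
$$\frac{G(x)+G(y)}2\le G(\bar x)\cos kh\le G(\bar x)\cos^qh.$$
The last inequality follows by comparing logarithmic derivatives. The same estimate holds in $X$, by comparison for the triangle $o,x,y$, whose perimeter is at most $4r<2\pi$.

Thus (3.1) holds for the weights $1/2,1/2$. By Lemma 3.1, $\rho_G^p$ is midpoint convex on $X\times X$. Being continuous, it is jointly convex.

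(ii) Put $G=1-q(1-\cos d(o,\cdot))$ and $\beta=\cos d(o,\bar x)$. By (2.1), we have $\sum_it_iG(x_i)\le1-q+qM\beta$. Since $\beta\le1$ and $M\le1$,
$$M^qG(\bar x)-(1-q+qM\beta)=(q-1)(1-M^q)-q\beta(M-M^q)\ge M^q-qM+q-1\ge0.$$
Thus (3.1) holds for all weights, and Lemma 3.1 applies.

(iii) Write $e(\theta)=(\cos\theta,\sin\theta,0)$, and let $e(0)$ be the centre of $X$. Suppose that (3.2) holds with a finite constant $\kappa$. In the canonical case, we use only schemes built from midpoints. In both cases, then, all operations are 1-convex combinations.

Take inputs $e(\theta_i)$ with $|\theta_i|<r$, and change their latitudes to $\varepsilon v_i$. The latitude of the output is $\varepsilon\sum_ib_iv_i+o(\varepsilon)$ for some $b_i>0$. By duality, (3.2) implies
$$\sum_ia_i^{1-q}b_i^q\le\kappa^q.$$
Let $W(\theta)$ be the supremum of the left side over all these schemes and inputs with output $e(\theta)$. Then $W$ is even on $]-r,r[$, and $1\le W\le\kappa^q$.

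When two schemes are combined with ratio $t$, their coefficients $b_i$ are multiplied by $t/M$ and $(1-t)/M$. Therefore
$$tW(\theta')+(1-t)W(\theta'')\le M^qW(\theta)\quad\text{if}\quad te(\theta')+(1-t)e(\theta'')=Me(\theta),\tag{3.3}$$
for each permitted ratio $t$. In particular,
$$W(\theta+h)+W(\theta-h)\le2W(\theta)\cos^qh.\tag{3.4}$$
Hence $W$ is concave, and $W''+qW\le0$ in the sense of distributions. Since $W$ is even, Sturm comparison gives
$$1\le W(\theta)\le\kappa^q\cos(\sqrt q\,\theta)\qquad\text{for }0\le\theta<\min\{r,\pi/\sqrt q\}.$$
This forces $\sqrt q\,r<\pi/2$ and $\kappa\ge K$.

For $\overset1\oplus$, fix $s\in\,]0,r[$ and write $te(s)+(1-t)e(0)=Me(\vartheta)$. Then $M\cos\vartheta=1-t(1-\cos s)$. By (3.3) and (3.4),
$$t+(1-t)W(0)\le M^qW(\vartheta)\le\big(1-t(1-\cos s)\big)^qW(0).$$
Differentiating at $t=0$, we get $W(0)(1-q(1-\cos s))\ge1$. Letting $s\to r$, we obtain $q(1-\cos r)<1$ and $\kappa\ge K_1$. □

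For example, all schemes on all CAT(1) balls of radius $r$ are uniformly stable in mean square exactly when $r<\pi/(2\sqrt2)$ for $\oplus$, and exactly when $r<\pi/3$ for $\overset1\oplus$.

**Corollary 3.3.** *Let $C$ be a nonempty closed convex subset of a* CAT(1) *ball $X$ of radius $r$, and let $p>p_*(r)$. Then there is a Lipschitz convex function $f$ on $X$ such that $d(\cdot,C)^p\le f\le K^pd(\cdot,C)^p$.*

*Proof.* Take $f(x)=\inf_{y\in C}\rho(x,y)^p$. It is convex because $\rho^p$ is jointly convex and $C$ is convex. □

## 4 Growth of a convex function near its minimisers

Corollary 3.3 uses upper bounds for the curvature and the radius. When both bounds are reversed, we obtain an opposite estimate, with the same exponent, for every convex function.

**Theorem 4.1.** *Let $N$ be a Riemannian manifold with sectional curvature at least 1, and let $f\colon N\to\mathbb R$ be convex. Let $F\subset\operatorname{Min}f$ be a compact convex set with $\operatorname{rad}F\ge r$. Then, for each $z\in\operatorname{ri}F$,*
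$$f(x)-\min f=O\big(d(x,z)^{p_*(r)}\big)\qquad\text{as }x\to z.$$

*Proof.* Assume that $\min f=0$, and choose $L>0$ with $f\le L\,d(\cdot,F)$ near $F$. For $\tau\in\,]0,r/4]$, put
$$k=\frac\pi{2(r-\tau)},\qquad q=k^2,\qquad p=p_*(r-\tau),\qquad G(\theta)=\frac{\cos k(\theta-\tau)}{\cos k\tau}.$$
Then $p$ and $q$ are conjugate, $G''=-qG$, $G(0)=1$, $G(r)=0$, and $0<G\le2$ on $[0,r[$. Both $p$ and $q$ stay in a compact subset of $]1,\infty[$. Consequently, the constants $c,A,\varepsilon,\Lambda$ below can be chosen independently of $\tau$.

*Step 1: a barrier.* Every point of $F$ is the initial point of a unit speed minimising geodesic $\gamma\colon[0,r]\to F$. Take Fermi coordinates along $\gamma$. Let $\theta$ be the parameter of the foot point and $v$ the normal distance. Since $F$ is compact, all estimates in these coordinates are uniform in $\gamma$.

The Christoffel symbols vanish on $\gamma$, so $\operatorname{Hess}\theta=O(v)$. Along a normal geodesic, $\partial_\theta$ is the Jacobi field $J$ with $J(0)=\dot\gamma$ and $J'(0)=0$. For $v>0$, the curvature bound therefore gives
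$$\operatorname{Hess}v(\partial_\theta,\partial_\theta)=\langle J',J\rangle\le-v+O(v^2),\qquad\operatorname{Hess}v(\partial_v,\cdot)=0.$$
Define
$$w=\frac v{G(\theta)},\qquad g(w)=w^pe^{-Aw},\qquad\psi=G(\theta)g(w).$$
We first choose $A$ large, and then $\varepsilon\in\,]0,1[$ small. In particular, we require $\sigma=wg'/g=p-Aw>1$ on $]0,\varepsilon]$. Then $g$ and $g(w)/w$ are strictly increasing there.

At a point with $0<\theta<r$ and $0<w<\varepsilon$, consider the geodesic with velocity $\partial_\theta+wG'\partial_v$. Dots denote derivatives along it at that point. We have $\dot\theta=1$ and $\dot w=0$. The Hessian estimates and $v=wG$ give
$$\frac{\ddot G}G=-q+\frac{G'\ddot\theta}G\ge-q-cw,\qquad\frac{\ddot v}v\le-1+cw,$$
where $c$ does not depend on $A$ or on the small number $\varepsilon$. Differentiating $v=Gw$ and $\psi=Gg(w)$ twice, and using $(q-1)p=q$, we obtain
$$\frac{\ddot\psi}\psi=(1-\sigma)\frac{\ddot G}G+\sigma\frac{\ddot v}v\le(q-1)\sigma-q+2pcw=\big(2pc-(q-1)A\big)w.$$
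Fix $A>2pc/(q-1)$. Then $\ddot\psi<0$. Since $f$ is convex, $f-H\psi$ has no local maximum at such a point, for any constant $H>0$.

*Step 2: comparison.* Fix $\Lambda\ge L\varepsilon/g(\varepsilon)$. For $\delta>0$ and $x\in F$, put
$$H(x)=\max_{0<d(x,y)\le\varepsilon}\frac{\max\{f(y)-\delta,0\}}{g(d(x,y))}.$$
The numerator vanishes when $d(x,y)\le\delta/L$. Thus the maximum exists, and $H$ is continuous on $F$. Let $x_0$ minimise $H$, and put $H_0=H(x_0)$. We claim that $H_0\le\Lambda$.

Suppose that $H_0>\Lambda$. Take $\gamma$ starting at $x_0$, and consider the compact set
$$\Omega=\{0\le\theta\le r,\ v\le\varepsilon G(\theta)\}.$$
The function $\psi$ extends continuously to $\Omega$, with value 0 at $\gamma(r)$. The inequality
$$f-\delta\le H_0\psi\tag{4.1}$$
holds where $v=0$, since $f$ vanishes there. It holds where $w=\varepsilon$, since there $f\le Lv\le\Lambda\psi$. It holds where $\theta=0$ by the definition of $H_0$. Step 1 excludes a local maximum of $f-H_0\psi$ at all remaining points. Hence (4.1) holds on $\Omega$.

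*Step 3: a better centre.* Put $x_1=\gamma(\tau)$, and let $0<D=d(x_1,y)\le\varepsilon$. We show that
$$f(y)-\delta<H_0\,g(D).\tag{4.2}$$
Prolong $\gamma$ slightly backwards in $N$. For small $\varepsilon$, the function $t\mapsto d(y,\gamma(t))^2$ has second derivative at least 1 on $[\tau-3\varepsilon,\tau+3\varepsilon]$. It attains its minimum $v^2$ at $t=\theta$, where $\theta$ and $v$ are the coordinates of $y$. With $s=\theta-\tau$, we get $D^2\ge v^2+s^2/2$.

If $\theta\le0$, then $d(x_0,y)<D$, and (4.2) follows from the definition of $H_0$.

Let $\theta>0$. If $v=0$, then $f(y)=0$ and (4.2) is clear. Otherwise, since $v\le\varepsilon$ and $|s|\le\sqrt2\,\varepsilon$, we have $v^2\tan^2ks\le s^2/2$ for small $\varepsilon$. Hence
$$w=\frac{v\cos k\tau}{\cos ks}<\frac v{\cos ks}\le D\le\varepsilon.$$
Thus $y\in\Omega$ and $\psi(y)=v\,g(w)/w<g(D)$. Now (4.1) implies (4.2).

The maximum defining $H(x_1)$ is attained, so (4.2) gives $H(x_1)<H_0$. This contradiction proves the claim.

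*Step 4: conclusion.* We have found $x_0\in F$ with $f\le\delta+\Lambda d(\cdot,x_0)^{p_*(r-\tau)}$ on the ball of radius $\varepsilon$ about $x_0$. Let $\delta,\tau\to0$. By compactness, there is $z_0\in F$ such that
$$f\le\Lambda d(\cdot,z_0)^{p_*(r)}\qquad\text{near }z_0.$$

Let $z\in\operatorname{ri}F$ with $z\ne z_0$. Prolong a geodesic in $F$ from $z_0$ to $z$ to a point $z'\in F$ close to $z$. There is $a>1$ such that the smooth map $E(x)=\exp_{z'}(a\exp_{z'}^{-1}x)$, defined near $z$, sends $z$ to $z_0$. The point $x$ lies on a geodesic from $z'$ to $E(x)$, and $f(z')=0$. Therefore
$$f(x)\le f(E(x))=O\big(d(x,z)^{p_*(r)}\big).\qquad\square$$

On a sphere, both curvature bounds hold, and the two estimates meet. Let $C$ be a nonempty compact convex subset of an open hemisphere of $\mathbb S^m$, where $m\ge2$. Let $\Xi$ be the compact set of unit vectors $\xi$ with $\max_{x\in C}\langle\xi,x\rangle=0$. The sets $F_\xi=C\cap\xi^\perp$ are the *faces* of $C$. Put
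$$r(C)=\sup_{\xi\in\Xi}\operatorname{rad}F_\xi\le\operatorname{rad}C<\frac\pi2.$$
If $C$ has empty interior, then $C$ itself is a face and $r(C)=\operatorname{rad}C$.

**Theorem 4.2.** *Let $C$ be as above. If $p>p_*(r(C))$, there is a real valued convex function $f$ on an open convex neighbourhood of $C$ such that $f=0$ on $C$ and $f\ge d(\cdot,C)^p$. If $p<p_*(r(C))$, there is no such function.*

*Proof.* Suppose that $f$ exists. Let $F_\xi$ have positive radius, and take $z\in\operatorname{ri}F_\xi$. For small $t>0$, the point $z\cos t+\xi\sin t$ has distance $t$ from both $z$ and $C$. Theorem 4.1 gives $p\ge p_*(\operatorname{rad}F_\xi)$. This proves the second assertion.

For the first, choose $r>r(C)$ with $p>p_*(r)$. There is $\delta\in\,]0,\pi/2[$ such that each set
$$\{x\mid d(x,C)\le\delta,\ \langle\xi,x\rangle\ge0\},\qquad\xi\in\Xi,$$
lies in an open ball $B_\xi$ of radius $r$. This follows from compactness of $\Xi$: if $\delta_j\to0$ and $\xi_j\to\xi$, the corresponding sets eventually lie in any given neighbourhood of $F_\xi$.

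Let $U$ be an open convex neighbourhood of $C$ within distance $\delta$ of $C$, and put $H_\xi=\{\langle\xi,\cdot\rangle\le0\}$. Corollary 3.3, applied to $\overline B_\xi\cap H_\xi$ in $\overline B_\xi$, gives a convex function $f_\xi$. Restrict it to $U\cap B_\xi$, and extend it by zero to $U\cap\{\langle\xi,\cdot\rangle<0\}$. These two open sets cover $U$, and the definitions agree on their intersection. Hence $f_\xi$ is convex on $U$, vanishes on $C$, and satisfies
$$d(\cdot,H_\xi)^p\le f_\xi\le(K\pi)^p.$$

Put $f=\sup_\xi f_\xi$. For $x\in U\setminus C$, let $z$ be its nearest point in $C$, and let $\xi$ be the unit tangent vector at $z$ pointing to $x$. Then $\xi\in\Xi$ and $d(x,H_\xi)=d(x,C)$. Thus $f$ has the required properties. □

In particular, linear growth is impossible as soon as a face contains a nontrivial segment. Quadratic growth is impossible when a face has radius greater than $\pi/(2\sqrt2)$.

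## 5 Proximal point algorithms

We now apply Theorem 4.1 to the algorithms of [6, 7, 14].

**Theorem 5.1.** *Let $X\subset\mathbb S^m$, $m\ge2$, be an admissible compact convex set, and let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex. Let $F\subset\operatorname{Min}f$ be a compact convex set of radius $r$, contained in the interior of $\operatorname{dom}f$ in $\mathbb S^m$. Let $z\in\operatorname{ri}F$, $p=p_*(r)$ and $\lambda_n>0$.*

(i) *Suppose that $r>\pi/(2\sqrt2)$, so that $p>2$. If $x_1\ne z$ and the sequence $x_{n+1}=R_{\lambda_nf}x_n$ converges to $z$, then there is $c>0$ such that, for all $n$,*
$$d(x_{n+1},z)\ge c\,(1+\lambda_1+\dots+\lambda_n)^{-1/(p-2)}.$$

(ii) *Let $u\in X\setminus\{z\}$, and let $\alpha_n\in\,]0,1[$ satisfy $\sum_n\alpha_n=\infty$. If the sequence*
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)R_{\lambda_nf}x_n$$
*converges to $z$, then*
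$$\limsup_{n\to\infty}\Big(\frac{\lambda_n}{\alpha_n}\Big)^{1/(p-1)}d(x_n,z)>0.$$
*The same holds with $\overset1\oplus$ in place of $\oplus$.*

*Proof.* Assume that $\min f=0$. Let $y$ be close to $z$, and let $\xi$ be a unit tangent vector at $y$. Theorem 4.1 and convexity give, for small $t>0$,
$$f'(y;\xi)\le\frac{f(\exp_yt\xi)}t\le c_0\frac{(d(y,z)+t)^p}t.$$
Take $t=d(y,z)$, or let $t\to0$ if $y=z$. We get $f'(y;\xi)\le c_1d(y,z)^{p-1}$.

Suppose also that $y=R_{\lambda f}x$. Moving $y$ towards $x$ in the definition of the resolvent, and using $(\tan s\sin s)'\ge s$, we obtain
$$d(x,y)\le c_1\lambda\,d(y,z)^{p-1}.\tag{5.1}$$
Put $e_n=d(x_n,z)$.

(i) By (5.1), $e_{n+1}=0$ implies $e_n=0$. Hence all $e_n$ are positive. For large $n$, we have $e_n-e_{n+1}\le c_1\lambda_ne_{n+1}^{p-1}$. Convexity of $s\mapsto s^{2-p}$ then gives
$$e_{n+1}^{2-p}-e_n^{2-p}\le(p-2)c_1\lambda_n.$$
Summation proves (i).

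(ii) Put $y_n=R_{\lambda_nf}x_n$, so that $d(y_n,z)\le e_n$. For either combination, $x_{n+1}$ lies on $[y_n,u]$ at distance at least $\alpha_n\sin d(y_n,u)$ from $y_n$. Since $y_n\to z\ne u$, there is $c_2>0$ such that
$$d(u,x_{n+1})\le d(u,x_n)+c_1\lambda_ne_n^{p-1}-c_2\alpha_n$$
for large $n$. If $\lambda_ne_n^{p-1}/\alpha_n\to0$, summation gives $d(u,x_n)\to-\infty$, which is impossible. □

The assumption on the limit is not exceptional. Suppose that $F=\operatorname{Min}f$ has empty interior, and fix $z_0\in\operatorname{ri}F$. Resolvents and the metric projection onto $F$ do not increase the distance to $z_0$. Hence (i) applies to every $x_1\notin F$ close to $z_0$, provided that $r>\pi/(2\sqrt2)$ and $\sum_n\lambda_n=\infty$; the convergence follows from [6]. Likewise, (ii) applies to every anchor $u\notin F$ close to $z_0$ under the hypotheses of [14, Theorem 1.1 or 3.2].

Admissibility does not keep $r$ away from $\pi/2$. A regular simplex in $\mathbb S^m$ with $m$ vertices and edge length $l<\pi/2$ has empty interior, and its radius satisfies
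$$\cos^2r=\frac{1+(m-1)\cos l}m.$$
For $l$ close to $\pi/2$, we have $r>\pi/(2\sqrt2)$ when $m\ge6$. Both exponents in Theorem 5.1 tend to zero as $m\to\infty$ and $l\to\pi/2$.

The exponent in (i) cannot be improved. Given $F$ and $p>p_*(r)>2$, take a small compact convex neighbourhood $X$ of $F$, and the function $f$ of Corollary 3.3 for $C=F$. Since $\operatorname{diam}X<\pi/2$, [14, Lemma 2.5] gives a constant $c$ such that
$$f(R_fx)\le c\,\big(\cos d(R_fx,y)-\cos d(x,y)\big)\qquad(x\in X,\ y\in F).$$
Let $\lambda_n=1$ and $D_n=d(x_n,F)$. Taking $y$ nearest to $x_n$, we get $D_{n+1}^p\le c(D_n^2-D_{n+1}^2)$, and hence $D_n=O(n^{-1/(p-2)})$. Since $d(x_n,x_j)\le2D_n$ for $j\ge n$, the sequence converges at this rate.

## 6 A maximum principle for harmonic maps

We call a Sobolev map *harmonic* if it minimises the Korevaar–Schoen energy [9] among maps with the same trace. We use the following result of Lytchak and Stadler [10]: composing a harmonic map from a Euclidean domain into a complete CAT($\kappa$) space with a Lipschitz convex function gives a subharmonic function.

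**Theorem 6.1.** *Let $X$ be a* CAT(1) *ball of radius $r$, and let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain with harmonic measures $\omega_x$. If $p>p_*(r)$, then any two harmonic maps $u_0,u_1\colon\Omega\to X$ which are continuous on $\overline\Omega$ satisfy*
$$d(u_0(x),u_1(x))\le K\Big(\int_{\partial\Omega}d(u_0,u_1)^p\,d\omega_x\Big)^{1/p}\qquad(x\in\Omega).\tag{6.1}$$
*For smooth harmonic maps from the unit disc into a ball of radius $r$ in $\mathbb S^2$, and $x=0$, the constant $K$ is optimal. In that case, no finite constant is possible if $p\le p_*(r)$.*

*Proof.* The pair $(u_0,u_1)$ is a harmonic map into the CAT(1) space $X\times X$. By Theorem 3.2, $\rho(u_0,u_1)^p$ is subharmonic. This proves (6.1).

Suppose now that (6.1) holds at the centre of the disc with a finite constant $\kappa$. We show that $\kappa\ge K$.

*Step 1: linearisation.* Let $\theta$ be a harmonic function, smooth on the closed disc, with $|\theta|<r$. The map $(\cos\theta,\sin\theta,0)$ solves the harmonic map system. In longitude and latitude, the linearised system is given by the operators $\Delta$ and $\Delta+|\nabla\theta|^2$. The second has the positive solution $\cos\theta$. It therefore satisfies the maximum principle, and its Dirichlet problem is uniquely solvable.

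Let $\varphi\ge0$ be smooth on the circle. For small $t$, the implicit function theorem gives solutions of the harmonic map system with boundary longitude $\theta$ and boundary latitude $t\varphi$. They are energy minimising, because in such a ball a minimiser exists and is regular [2], and solutions of the Dirichlet problem are unique [3]. Letting $t\to0$ in (6.1), we get $v(0)\le\kappa\|\varphi\|_p$. Here $v\ge0$ solves $\Delta v+|\nabla\theta|^2v=0$ with boundary values $\varphi$.

Let $B$ be planar Brownian motion from 0, stopped at its exit time $\tau$ from the disc. Put $Q(\theta)=\int_0^\tau|\nabla\theta(B_s)|^2ds$. Itô's formula and Fatou's lemma give
$$\mathbb E\big[e^{Q(\theta)/2}\varphi(B_\tau)\big]\le\kappa\|\varphi\|_p.\tag{6.2}$$
We identify boundary functions $\theta$ with their harmonic extensions. Since $\sqrt Q$ is a seminorm and $\mathbb EQ(\theta)\le\|\theta\|_2^2$, approximation extends (6.2) to all measurable $\theta$ with $|\theta|\le r$ and all bounded $\varphi\ge0$.

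*Step 2: boundary values which determine $Q$ approximately.* Fix $T>0$. Let $h=r/l$ for a large integer $l$, and let $n=\lfloor T/h^2\rfloor$. On the circle, define $\theta_0=0$ and
$$\theta_j=\theta_{j-1}+\eta_j,\qquad\eta_j(e^{is})=h\,\mathbf 1_{\{|\theta_{j-1}|<r\}}(e^{is})\operatorname{sign}\sin(2^{m_j}s),$$
with positive integers $m_1<m_2<\cdots$ to be chosen. Under normalised arc length, $(\theta_j)$ is a simple random walk stopped at $\pm r$. Put
$$Z_j=Q(\theta_j)-Q(\theta_{j-1})-\eta_j(B_\tau)^2.$$

Fix the earlier frequencies and let $m_j\to\infty$. The harmonic extension of $\eta_j$ and its gradient tend to zero locally uniformly. The Burkholder–Davis–Gundy inequality gives $Q(\theta_{j-1})\in L^2$ and $\|Q(\eta_j)\|_2\le ch^2$. Here and below, $c$ denotes absolute constants.

Let $\tau_a$ be the exit time from the disc of radius $a<1$. The cross term
$$Q(\theta_j)-Q(\theta_{j-1})-Q(\eta_j)=2\int_0^\tau(\nabla\theta_{j-1}\cdot\nabla\eta_j)(B_s)\,ds$$
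tends to zero in $L^2$. To see this, split the integral at $\tau_a$, apply the Cauchy–Schwarz inequality to the second part, and finally let $a\to1$.

Moreover, the conditional expectation of $Q(\eta_j)-\eta_j(B_\tau)^2$, given the path up to $\tau_a$, is
$$\int_0^{\tau_a}|\nabla\eta_j(B_s)|^2ds-\eta_j(B_{\tau_a})^2.$$
This tends to zero in $L^2$ for each $a<1$. Hence $Z_j\to0$ weakly in $L^2$.

We can therefore choose the $m_j$ successively so that $\|Z_j\|_2\le ch^2$ and $|\mathbb E[Z_j\sum_{i<j}Z_i]|\le h^4$. With $S=\sum_{j\le n}\eta_j^2\le T$, we obtain
$$\|Q(\theta_n)-S(B_\tau)\|_2^2\le cnh^4\le cTh^2.$$

*Step 3: passage to the limit.* Apply (6.2) to $\theta_n$ and $\varphi=e^{(q-1)S/2}$. Put $I=\mathbb Ee^{qS(B_\tau)/2}=\|\varphi\|_p^p$. The inequality $e^a\ge e^b(1+a-b)$ gives $I-O(h)\le\kappa I^{1/p}$ for fixed $T$.

As $h\to0$, $S$ converges in law to $\min\{T,\zeta\}$, where $\zeta$ is the exit time from $]-r,r[$ of linear Brownian motion started at 0. Letting $T\to\infty$, we get $\kappa^q\ge\mathbb Ee^{q\zeta/2}$. This expectation equals $1/\cos(\sqrt q\,r)$ if $\sqrt q\,r<\pi/2$, and is infinite otherwise. Thus $\kappa\ge K$. □

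Some questions are not settled here. Theorem 4.2 leaves the endpoint $p=p_*(r(C))$ undecided, and we have not proved that the exponent in Theorem 5.1 (ii) is optimal. The proof of Theorem 4.1 uses the smoothness of the manifold, and we do not know whether the theorem extends to Alexandrov spaces with curvature at least 1.
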